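# GREEDY ROUTING TO IDENTICAL QUEUES: MANY SOURCES SETTLE WITH HIGH PROBABILITY, ANY NUMBER CAN OSCILLATE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Each of $M$ Poisson sources chooses among $N$ parallel exponential FIFO queues, sending every packet to the queue on which its own past delays have the least average. Suppose the queues are identical and the load is below capacity. We prove that, with probability tending to one as $M\to\infty$, the instantaneous flow stays close to the Wardrop flow for all time and every source eventually keeps to one route. A version holds for nearly identical queues. For two identical queues with utilization in $((\sqrt5-1)/2,\,1)$, we prove that this probability is below one for every $M$. With positive probability the sources synchronize, their choices become asymptotically periodic in logarithmic time, and the backlog grows linearly.

**Key words** greedy routing; running averages; Wardrop equilibria; synchronization; relaxation oscillations

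## 1 Introduction

Borkar and Touati [4], following [3], studied routing to the queue with the least running average of delays. They report that the instantaneous flow oscillates when there are few sources and converges when there are many. Their theory concerns time averages. It assumes bounded delays and a cooperative model for their conditional means, and it does not explain the role of the number of sources.

We show that both behaviours occur in the queueing system itself.

- **Settling (Theorem 1).** Take any number of identical exponential queues and any load below capacity. With many sources, with high probability, the flow never leaves a small neighbourhood of the Wardrop flow and all switching stops in finite time. The conclusion survives small differences in the service rates.
- **Oscillation (Theorem 2).** Take two identical queues with utilization in $((\sqrt5-1)/2,1)$, which includes the example of [4]. For every number of sources there is a positive probability of synchronized oscillations. Their period in logarithmic time is explicit, and even the time averages fail to converge.

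Symmetry keeps the flow balanced while each source sends a bounded number of packets. The difficulty is the infinite horizon. The sources do not randomize except at ties, and near capacity delay is arbitrarily sensitive to flow. The intuition behind our proof is as follows. After $n$ packets an estimate has an error of order $n^{-1/2}$, yet the fraction of sources that can still switch is of smaller order. Their moves are therefore lost in the noise of the others, however large the sensitivity.

Oscillations caused by stale information are studied in [11, 12], and growing cycles in underloaded networks go back to [13]. Learning from one's own payoffs is treated in [14], and with logit choice in [5]. Queues using no-regret algorithms appear in [8], and mean field bandit games with regenerating agents in [9]. A single greedy learner in a fixed environment is known to lock in, in a way governed by extremes of its running means [2, 6, 16]. Lemma 3(ii) adapts that idea, and Lemma 8 is a propagation of chaos argument [15]. We know of no earlier proof that greedy learners interacting through queues all settle.

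Section 2 describes the scheme. Section 3 proves Theorem 1 and Section 4 proves Theorem 2. Section 5 returns to the example of [4].

## 2 The adaptation scheme

Route $i\in\{1,\dots,N\}$ is a FIFO queue with unlimited buffer and independent exponential service times of rate $\mu_i$. The $M$ sources are independent Poisson processes of rate $\lambda/M$. The system starts empty.

1. *Delay estimation:* The delay of a packet is its sojourn time, and an ack reports it when the packet departs. Let $g_{sik}$ be the mean of the first $k$ delays of source $s$ on route $i$, with $g_{si0}=0$. The estimate $\gamma_{si}(t)$ equals $g_{sik}$, where $k$ is the number of these packets acknowledged by time $t$.

2. *The routing scheme:* Let $p_{s\cdot}(t)$ be the uniform law on the routes minimizing $\gamma_{s\cdot}(t)$. A packet sent at time $t$ is routed according to $p_{s\cdot}(t-)$. The instantaneous flow is
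$$\lambda_i(t)=\frac{\lambda}{M}\sum_{s=1}^M p_{si}(t).$$

**Remark** The analysis in [4] uses one average per route. With shared averages the sources merge into a single one, which is our case $M=1$. The number of sources can matter at fixed total rate only if the averages are private, as here. We do not truncate delays.

If all $\mu_i=\mu>\lambda/N$, the Wardrop flow is $\lambda/N$ on each route. If $|\mu_i-\mu|\le\kappa$ with $\kappa$ small, it is within $2\kappa$ of this.

## 3 Convergence analysis

In this section we assume:

**(A1)** $N\ge2$, $\lambda<N\mu$, and $|\mu_i-\mu|\le\kappa$ for all $i$.

Choose the time unit so that $\lambda=1$, and write $x_i=\lambda_i$. Fix $\epsilon_0>0$ with $1/N+3\epsilon_0<\mu$, and let $\epsilon,\kappa\le\epsilon_0$. Constants $C,c$ depend only on $N,\mu,\epsilon_0$. Throughout, $M$ is large and integer parts are omitted. A source sends about $n$ packets by time $Mn$, and we call $n$ the *scale*. Put
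$$\eta=10^{-3},\qquad n_*=M^{2/(1+3\eta)},\qquad L=\log^3M,\qquad H=M^5,$$
$$\omega(u)=\big(1\vee(u\wedge n_*)\big)^{-1/2-\eta},\qquad \delta_n=n^{-1/2}\log^2n .$$
Note that $\omega\ge M^{-1+\eta/2}$.

Let $\tau$ be the first time $t$ at which, for some $i$,
$$|x_i(t)-1/N|>\epsilon\quad\text{or}\quad |x_i(t)-x_i(t')|>\omega(t'/M)\ \text{ for some }t'\le t. \tag{1}$$
We shall show that $\tau=\infty$ with high probability. The flow changes only at acks, by at most $1/M$ each time. Hence $D_i(t):=1/(\mu_i-x_i(t\wedge\tau))$ satisfies
$$c\le D_i(t)\le C,\qquad |D_i(t)-D_i(t')|\le C\omega(t'/M)\quad(t'\le t). \tag{2}$$

### Coupling

Tag the sources $1,\dots,m$, with $m$ fixed. Draw service times at sending, so that a delay is determined when its packet is sent. Break ties by an independent random ordering of the routes attached to each packet.

Generate the untagged traffic on route $i$ from a Poisson process $\Pi_i$ of points $(t,y)$, of unit intensity on $(0,\infty)\times[0,1]$ and marked with service times. A point is a packet if $y\le M^{-1}\sum_{s>m}p_{si}(t-)$, and the position of $y$ names its source.

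Let $\mathcal G_t$ contain all sending times and orderings of the tagged sources, including future ones. It also contains the history up to $t$, including that of the $\Pi_i$ and the auxiliary variables below for packets sent by $t$.

Let $t_1<t_2<\cdots$ be the tagged sending times, $t_0=0$, and $w_h=\max(t_{h-1},t_h-L)$. The route $i$ of packet $h$ is $\mathcal G_{w_h}$-measurable. On the window $[w_h,t_h]$ run an auxiliary queue fed by the points of $\Pi_i$ with $y\le x_i(w_h\wedge\tau)$, started from an independent stationary workload. Let $\tilde\zeta_h$ be its workload at $t_h$ plus the service time of packet $h$. Given $\mathcal G_{w_h}$, this is a stationary M/M/1 sojourn time, so it is exponential with mean $D_i(w_h)$.

If packet $h$ is the $k$th of source $s$ on route $i$, put $E_{sik}=\tilde\zeta_h/D_i(w_h)$. Fill the entries that are never used with independent unit exponentials, and set
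$$R_{sik}=\sum_{l\le k}(E_{sil}-1).$$

Call packet $h$ *faulty* if one of the following holds:

(a) $t_h-t_{h-1}\le L$ or $t_{h+1}-t_h\le L$.

(b) $\Pi_i$ has a point in the window with $|y-x_i(w_h\wedge\tau)|\le5L/M$.

(c) The initial workload of the auxiliary queue plus the work fed to it is at least $L-\log^2M$.

Call a packet *isolated* if its source sends nothing else within time $L$ of it. Tagged packets that are not faulty are isolated.

Let $\mathcal A$ be the event that:

- all workloads are at most $\log^2M$ up to time $\tau\wedge H$;
- at most $4L$ packets are sent in any interval of length $2L$ before $H$;
- $\tilde\zeta_h\le L$ whenever $t_h\le H$.

Up to time $\tau$ each queue is dominated by a stable M/M/1 queue. Hence $P(\mathcal A^c)$ is smaller than any power of $1/M$. On $\mathcal A$ and up to $\tau\wedge H$, an isolated packet is never in flight together with another packet of its source.

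**Lemma 1** (i) The $E_{sik}$ are independent unit exponentials. Given $\mathcal G_{w_h}$, the same holds for the entries not used by packets $1,\dots,h-1$.

(ii) On $\mathcal A$, if $t_h\le\tau\wedge H$, the delay of packet $h$ is within $L$ of $\tilde\zeta_h$. It equals $\tilde\zeta_h$ unless the packet is faulty.

(iii) The number of faulty packets among the first $u$ of a tagged source is at most a sum of three variables, each stochastically dominated by $\mathrm{Bin}(u,CL^2/M)$.

**Proof** (i) Attach to each entry a bounded function of mean one under the unit exponential law, all but finitely many identically one. The product of their values over the entries used by packets $h,\dots,h'$ is a martingale in $h'$. Let $h'\to\infty$ and integrate out the filling.

(ii) Both quantities lie in $[0,L]$. At most $4L$ acks occur in the window, so the untagged intensity stays within $5L/M$ of $x_i(w_h)$. If (a) and (b) fail, the real and auxiliary queues have the same input. If (c) also fails, the larger one empties in the window, and they coincide from then on.

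(iii) The tagged gaps are independent exponentials of mean $M/m$, independent of the source labels. This handles the two parts of (a). Given $\mathcal G_{w_h}$, the probability of (b) or (c) is at most $CL^2/M$. □

For $m\le2$, let $\mathcal T(K)$ be the event that $\mathcal A$ holds and each tagged source satisfies:

- **(T1)** For all $u\ge K$, it sends between $u/2$ and $2u$ packets by time $Mu$.
- **(T2)** $|R_{sik}|\le\sqrt k\log k$ for all $i$ and all $k\ge K$.
- **(T3)** For $K\le u\le H$, at most $u\omega(u)/L$ of its first $u$ packets are faulty.

**Lemma 2** For each $b>0$ and $1\le K\le M$, we have $P(\mathcal T(K)^c)\le C_bK^{-b}$.

**Proof** Chernoff bounds give (T1) and (T2). For $u\ge L^{20}$, the threshold in (T3) exceeds both $L^8$ and a large multiple of $uL^2/M$. By Lemma 1(iii) and a union bound, (T3) fails in this range with probability smaller than any power of $1/M$. If $K<L^{20}$, we also use that the first $L^{20}$ packets include a faulty one with probability at most $CL^{22}/M\le C_bK^{-b}$. □

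### One source

We drop the index $s$ when a single tagged source is meant. Let $I_{ik}$ be the number of faulty packets among its first $k$ on route $i$.

**Lemma 3** The following hold on $\mathcal T(K)$.

(i) If $k\ge K$ and the $k$th packet on route $i$ is sent by time $t\wedge\tau\wedge H$, then
$$|kg_{ik}-D_i(t)(k+R_{ik})|\le C(K+k\omega(k))+LI_{ik}.$$

(ii) Suppose the source sends an isolated packet at time $t\le\tau\wedge H$, having earlier sent $k$ packets on route $i$. Then for $j\ne i$ and $1\le l\le k$,
$$g_{il}\le\max(\gamma_i(t),\gamma_j(t))+LI_{ik}/l .$$

**Proof** (i) By (T1), the window of the $l$th packet on route $i$ starts after time $Ml/4$ when $l\ge3K$. By (T2), $\sum_{l'\le l}E_{il'}\le2l$ for $l\ge K$. So Lemma 1(ii) and (2) bound the left side by
$$LI_{ik}+CK+C\sum_{3K\le l\le k}\omega(l)E_{il}.$$
Summing over dyadic blocks bounds the last sum by $Ck\omega(k)$.

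(ii) We use backward induction on $l$, with $I_{ik}-I_{il}$ in place of $I_{ik}$. For $l=k$ we have $g_{ik}=\gamma_i(t)$. Let $l<k$. If packet $l+1$ on route $i$ is faulty, use $g_{il}\le g_{i,l+1}+L/l$.

Otherwise that packet is isolated, and at its sending time $t'$ we have $g_{il}=\gamma_i(t')\le\gamma_j(t')$. If nothing is sent on route $j$ during $(t',t)$, then $\gamma_j(t')=\gamma_j(t)$ and we are done. If something is, then at the first such time $t''$,
$$\gamma_j(t')=\gamma_j(t'')\le\gamma_i(t'')=g_{il'}\quad\text{for some } l<l'\le k .$$
The induction hypothesis at $l'$ finishes the proof. □

A *test at scale $n$ on route $i$* is the sending, by time $\tau\wedge Mn$, of an isolated packet on route $i$ by a source that has already sent at least $n/(4N)$ packets there. The source is *settled at scale $n$* if at some such test
$$\gamma_j>D_i(Mn)+\delta_n\quad\text{for all }j\ne i. \tag{3}$$
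Let $U_s(n)$ be the event that $\tau>Mn$ and source $s$ is not settled at scale $n$.

The source is *locked at scale $n$* if there is a route $i$ such that, throughout $[Mn,\tau\wedge H]$, it has packets in flight only on route $i$, (3) holds, and $\gamma_i\le D_i(Mn)+\delta_n/2$. These definitions do not depend on which sources are tagged.

**Lemma 4** Let $n\le n_*$ be large and $K\le\sqrt n$. On $\mathcal T(K)$:

(i) A source settled at scale $n$ is locked at scale $n$.

(ii) If $n^{1+\eta}\le n_*$, then $U_s(n^{1+\eta})$ implies $U_s(n)$.

(iii) $U_s(n)$ implies that, for some $i\ne j$, there is a test at scale $n$ on route $i$ at which
$$|\gamma_j-D_i(Mn)|\le\delta_n. \tag{4}$$

**Proof** Suppose the $k$th packet on route $i$, with $k\ge n/(4N)$, is sent by time $\tau\wedge H$ and is preceded by at most $2n$ packets on other routes. Then (T3) gives $LI_{ik}\le Ck\omega(k)$. Apply Lemma 3(i) with $t$ the larger of $Mn$ and the sending time. With (T2) and (2), this gives
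$$|g_{ik}-D_i(Mn)|\le Cn^{-1/2}\log n\le\delta_n/2. \tag{5}$$

(i) At the test nothing is in flight. The other estimates therefore stay fixed while the source uses route $i$. By (5) and induction on its packets, it keeps using route $i$ until $\tau\wedge H$.

(ii) Put $v=n^{1+\eta}$, and suppose that $\tau>Mv$ and the source is settled at scale $n$ on route $i$. By (i) and (T1), it sends at least $v/3$ packets on route $i$ during $[Mn,Mv]$. By (T3), one of them is a test at scale $v$. By (2), $D_i(Mn)+\delta_n\ge D_i(Mv)+\delta_v$. So the source is settled at scale $v$.

(iii) Some route $i$ receives at least $n/(2N)$ of its packets by time $Mn$. By (T3) there is a test on that route. Since (3) fails there, some $j\ne i$ has $\gamma_j\le D_i(Mn)+\delta_n$. Also $\gamma_j\ge\gamma_i\ge D_i(Mn)-\delta_n/2$, by the routing rule and (5). □

Suppose that $\tau>Mn$ and (4) holds at a test on route $i$. Let $I$ be the number of faulty packets the source sends by time $Mn$. On $\mathcal T(K)$, the two parts of Lemma 3 give
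$$R_{il}\le C\big(l\delta_n+K+l\omega(l)+LI\big)\qquad(K\le l\le n/(4N)). \tag{6}$$
Thus an unsettled source forces a random walk to stay below a low barrier for a long time.

For large $u$ put $v=u^{1+\eta}$ and $\theta=v^{-1/2}\log^3v$. Define the event
$$B_{si}(u)=\big\{R_{sil}-R_{si,4u}\le\sqrt u\log^2u+l\theta\ \text{ for }4u\le l\le v/(4N)\big\}.$$
For $l\le v\le n_*$ we have $l\omega(l)\le v^{1/2-\eta}\le\sqrt u$. Hence
$$\text{(6) and (T2) imply }B_{si}(u)\quad\text{whenever }v\le n\text{ and }K+LI\le3\sqrt u. \tag{7}$$
Let $B^*_{si}(n)$ be the intersection of the events $B_{si}(u_r)$, where $u_r=n^{(1+\eta)^{-r}}$, over all $r\ge1$ with $u_r\ge n^\eta$.

**Lemma 5** For large $u$ and $n$,
$$P(B_{si}(u))\le u^{-\eta/2}\log^6u,\qquad P(B^*_{si}(n))\le n^{-1/2+\eta}.$$

**Proof** Let $R_l$ be a centred unit exponential random walk. Then $\sup_{l\ge0}(R_l-l\theta)$ has the law of the stationary waiting time in a D/M/1 queue. It exceeds $y\ge0$ with probability $(1-\vartheta)e^{-\vartheta y}$, where $\vartheta\in(0,1)$ solves $1-\vartheta=e^{-\vartheta(1+\theta)}$; see [1]. This equation gives $\vartheta\le2\theta$. So the supremum is at most $y$ with probability at most $2\theta(1+y)$.

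Take $y=\sqrt u\log^2u+4u\theta\le2\sqrt u\log^2u$, and restart the walk at index $4u$. Then
$$P(B_{si}(u))\le2\theta(1+y)+\sum_{l\ge v/(8N)}P(R_l>l\theta).$$
The sum is at most $Cv\,e^{-c\log^6v}$, which proves the first bound.

The events $B_{si}(u_r)$ involve disjoint entries, and their number is bounded. Since $u_r^{-\eta/2}=(u_r/u_{r-1})^{1/2}$, the product of their probabilities telescopes to at most $n^{-1/2+\eta(1+\eta)/2}\log^Cn$. □

### Beating the exponent 1/2

The exponent $1/2$ in Lemma 5 falls just short of what (1) requires. The gain comes from the second route in (4). Either its walk also stays low, or one of its early averages falls in a narrow interval. That interval depends on the whole population, so we compare two sources with each other.

**Lemma 6** For large $n\le M^{2/5}$, we have $P(U_s(n))\le n^{-0.54}$.

**Proof** Tag two sources and put $K=n^{\eta/20}$. Let $\mathcal T'$ be the event that $\mathcal T(K)$ holds and no tagged packet sent by time $Mn$ is faulty. By Lemmas 1 and 2,
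$$P(\mathcal T'^c)\le Cn^{-2}+CnL^2/M\le n^{-1.4}.$$

Fix $i\ne j$. Let $V_s$ be the event that $\tau>Mn$ and source $s$ has a test at scale $n$ on route $i$ satisfying (4), preceded by fewer than $n^{0.1}$ of its packets on route $j$. Define $\bar V_s$ in the same way with at least $n^{0.1}$ such packets. By Lemma 4(iii) it suffices to bound these two events. On $\mathcal T'$, each implies $B^*_{si}(n)$, by (6) and (7) with $I=0$.

On $\bar V_s\cap\mathcal T'$, Lemma 3(i) and (T2) show that $\gamma_j\le D_j(Mn)+\delta_{n^{0.1}}$ at the test. Also $\gamma_i\le\gamma_j$ there. Lemma 3 therefore gives (6) for route $j$, with $n^{0.1}$ in place of $n$. So $B^*_{sj}(n^{0.1})$ holds too. By independence,
$$P(\bar V_s)\le n^{-1.4}+n^{-1.1(1/2-\eta)} .$$

On $V_1\cap V_2\cap\mathcal T'$, the events $B^*_{1i}(n)$ and $B^*_{2i}(n)$ hold. Moreover
$$|g_{1jk}-g_{2jk'}|\le2\delta_n\quad\text{for some }1\le k,k'<n^{0.1},$$
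and neither of the two packets concerned is faulty.

Fix $k,k'$, and suppose the later of these two packets is that of source 1, with tagged index $h$. The other case is symmetric. The quantities $g_{2jk'}$, $g_{1j,k-1}$ and $D_j(w_h)$ are $\mathcal G_{w_h}$-measurable. So $E_{1jk}$ must lie in a $\mathcal G_{w_h}$-measurable interval of length $Cn^{0.1}\delta_n$. By Lemma 1(i), given $\mathcal G_{w_h}$, this entry is a unit exponential independent of all entries of route $i$. Summing over $h$, $k$ and $k'$ gives
$$P(V_1\cap V_2)\le n^{-1.4}+Cn^{0.3}\delta_n\,n^{-1+2\eta}\le n^{-1.19}.$$
The sources are exchangeable. Cauchy–Schwarz applied to $M^{-1}\sum_s1_{V_s}$ gives
$$P(V_1)^2\le 1/M+P(V_1\cap V_2).$$
Hence $P(V_s)\le n^{-0.59}$. Sum over $i$ and $j$. □

**Lemma 7** For large $n\le n_*$, we have $P(U_s(n))\le n^{-1/2-6\eta}$.

**Proof** Tag $s$ alone. Let $u_r=n^{(1+\eta)^{-r}}$, and let $u=u_{r_1}$ be the first of these that is at most $n^{1/5}$. Then $n^{1/6}\le u\le M^{2/5}$.

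On $\mathcal T(\sqrt u)\cap U_s(n)$, Lemma 4(ii) gives $U_s(u_r)$ for every $r\le r_1$. At scale $u_{r-1}$, (T1) and (T3) give $LI\le2u_{r-1}^{1/2-\eta}\le2\sqrt{u_r}$. By Lemma 4(iii) and (7), for each $1\le r\le r_1$ some $B_{si}(u_r)$ holds.

These events involve only entries with index above $4u$. Consider the $\mathcal G_0$-measurable event that the source sends at most $4u$ packets by time $2Mu$, which is implied by (T1). On it, such entries are unused when the first window starting at or after $Mu$ begins. By Lemma 1(i) they are independent of $U_s(u)\in\mathcal G_{Mu}$. Lemmas 2, 5 and 6 now give
$$P(U_s(n))\le Cn^{-2}+u^{-0.54}(u/n)^{1/2}\log^Cn .$$
Since $u^{-0.04}\le n^{-1/150}$ and $1/150>6\eta$, the claim follows. □

### Bounded scales and the infinite horizon

The next lemma is the only place where the service rates need to be close.

**Lemma 8** For all $T,\epsilon'>0$ there is $\kappa>0$ such that, for large $M$,
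$$P\Big(\sup_{t\le\tau\wedge MT}\max_i|x_i(t)-1/N|>\epsilon'\Big)\le\epsilon'.$$

**Proof** Put $f(u)=E[\max_i|x_i(Mu)-1/N|;\ \tau>Mu]$ and tag $m$ sources. Given $\mathcal G_{w_h}$, couple $\tilde\zeta_h$ maximally with an exponential $\xi_h$ of mean $1/(\mu-1/N)$. They differ with conditional probability at most $C(\max_i|x_i(w_h\wedge\tau)-1/N|+\kappa)$. The $\xi_h$ are i.i.d. and independent of $\mathcal G_0$.

Give each tagged source an ideal copy with the same sending times and orderings. The copy receives the delays $\xi_h$ and is acknowledged at once. The copies are independent. By symmetry, their routing probabilities $p^*_{si}(Mu)$ have mean $1/N$.

Let $u\le T$. On $\{\tau>Mu\}$, a source agrees with its copy at time $Mu$ unless $\xi_h\ne\tilde\zeta_h$ for one of its packets, or an event of probability $o(1)$ occurs. The latter covers failure of $\mathcal A$, a faulty packet, and a packet in flight.

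The expected number of its packets sent by $Mu$ with $w_h\ne t_h-L$ is $o(1)$. Apply the compensation formula to the remaining packets, in the natural filtration of the system. It bounds the probability of disagreement on $\{\tau>Mu\}$ by $C\int_0^uf+C\kappa T+o(1)$.

By exchangeability, the average of $p_{si}(Mu)$ over the tagged sources is within $m^{-1/2}$ of $x_i(Mu)$ in $L^1$. The average of the $p^*_{si}(Mu)$ is within $m^{-1/2}$ of $1/N$ in $L^1$. Thus
$$f(u)\le2Nm^{-1/2}+C\kappa T+C\int_0^uf+o(1),$$
uniformly in $u\le T$, with $C$ independent of $m$. By Gronwall's inequality, $\sup_{u\le T}f(u)$ is as small as we wish for large $m$, small $\kappa$ and large $M$.

Apply Markov's inequality on a grid of scales of mesh $\epsilon'/4$. With probability tending to one, at most $M\epsilon'/2$ acks occur up to $\tau$ between any two neighbouring grid points. So the flow moves by at most $\epsilon'/2$ between them. □

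**Theorem 1** Let $N\ge2$, $0<\lambda<N\mu$ and $\epsilon>0$. There are $\kappa>0$ and $M_0$ such that, if $M\ge M_0$ and $\max_i|\mu_i-\mu|\le\kappa$, the following hold with probability at least $1-\epsilon$.

(i) $|\lambda_i(t)-\lambda/N|\le\epsilon$ for all $i$ and all $t\ge0$.

(ii) From time $M^3/\lambda$ on, every source keeps to a single route. Moreover, $|\lambda_i(t)-\lambda_i(\infty)|\le\lambda(\lambda t/M)^{-0.501}$ for all $t>0$.

(iii) The estimate of each source for its final route $i$ converges to $1/(\mu_i-\lambda_i(\infty))$, and its other estimates are larger.

In particular, for identical queues the probability of (i)–(iii) tends to one as $M\to\infty$.

**Proof** We may take $\lambda=1$ and $\epsilon\le\epsilon_0$.

*Up to time $H$.* Let $Z(n)$ be the number of sources not locked at scale $n$ if $\tau>Mn$, and zero otherwise. Lemmas 2, 4(i) and 7 give
$$EZ(n)\le2Mn^{-1/2-6\eta}.$$
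Hence $P(Z(n)>M\omega(n)/2)\le4n^{-5\eta}$, and $P(Z(n_*)>0)\to0$.

Fix $T$ so large that these bounds apply for $n\ge T$, that $T^{-1/2-\eta}\le\epsilon$, and that $\sum_{r\ge0}4(2^rT)^{-5\eta}\le\epsilon/4$. Choose $\kappa$ from Lemma 8 with $\epsilon'=\omega(T)/4$. For large $M$, with probability at least $1-3\epsilon/4$, all of the following hold:

- $|x_i(t)-1/N|\le\omega(T)/4$ for all $i$ and $t\le\tau\wedge MT$;
- $Z(n)\le M\omega(n)/2$ for every $n=2^rT\le n_*$;
- $Z(n_*)=0$.

Work on this event, and let $t'<t\le\tau\wedge H$. If $t'\ge MT$, take the largest of the listed scales $n$ with $Mn\le t'$. Only unlocked sources change the flow, so
$$|x_i(t)-x_i(t')|\le Z(n)/M\le\omega(n)/2\le\omega(t'/M).$$
If $t'<MT$, the difference is at most $\omega(T)/2+Z(T)/M\le\omega(T)$. Likewise $|x_i(t)-1/N|\le\omega(T)\le\epsilon$. Thus (1) holds at no time $t\le\tau\wedge H$. It follows that $\tau>H$ and that all sources are locked at scale $n_*$.

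*After time $H$.* Put $d_i=D_i(Mn_*)$ and $\delta=\delta_{n_*}\ge1/M$. Discard an event of probability $o(1)$. We may then assume that at time $H$ the workloads are at most $L$, at most $4L$ packets are in flight, and every source has at least $M^4/4$ acks on its route.

Until some source changes its preference, the system coincides with the one in which the assignment is frozen. We work in the frozen system. There, route $i$ is an M/M/1 queue with mean delay $d_i$ and utilization $\rho\le1-c$. Let $W(t)$ be its workload at time $H+t$.

Fix a source on route $i$. Let $\Sigma(t)$ be the sum of $\zeta-d_i-\delta$ over the delays $\zeta$ of its packets sent in $(H,H+t]$. At time $H$ its estimate is at most $d_i+\delta/2$, and its other estimates exceed $d_i+\delta$. A change of preference therefore requires
$$\sup_t\Sigma(t)\ge M^4\delta/8-4L^2\ge M^3/10 .$$

Put $\bar W=d_i-1/\mu_i$. Compensating the jumps of $\Sigma$, and applying the generator of $W$ to $w^2$, gives
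$$\Sigma(t)=Y_1(t)+\frac1M\int_0^t(W-\bar W)-\frac{\delta t}M,$$
$$2(1-\rho)\int_0^t(W-\bar W)=W(0)^2-W(t)^2+Y_2(t).$$
Here $Y_1,Y_2$ are martingales. Since $EW(t)^2\le CL^2$, they satisfy $EY_1(t)^2\le CL^2t/M$ and $EY_2(t)^2\le CL^2t$. Consequently
$$\Sigma(t)\le1+Y(t)-t/M^2$$
for a martingale $Y$ with $EY(t)^2\le CL^2t/M$.

Apply Doob's inequality on $[0,H]$ and on each interval $[2^rH,2^{r+1}H]$. This bounds $P(\sup\Sigma\ge M^3/10)$ by $CL^2/M^2$. A union bound over the sources shows that, with probability $1-o(1)$, no preference ever changes again.

Thus $\tau=\infty$ and the assignment is constant from time $Mn_*\le M^3$. This gives (i) and (ii). The strong law for the frozen M/M/1 queues gives (iii). □

By (iii), the limit is a self-confirming equilibrium in the sense of [7]: each source is right about the route it uses. By (i), it is close to the Wardrop equilibrium.

## 4 Relaxation oscillations

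We now show that the probability in Theorem 1 can be below one for every $M$. The notation of this section is independent of Section 3. We assume:

**(A2)** $N=2$, $\mu_1=\mu_2=\mu$, and $r:=\lambda/\mu\in(\sqrt5-1,2)$.

Take $\mu=1$ and fix $M$. Constants may now depend on $M$ and $r$. The cubic
$$Q(y)=(y+1)(y^2+1)-ry(y+1)-r^2$$
has one sign change in its coefficients, and $Q(1)<0<Q(3)$. So it has a unique positive root $q$, with $1<q<3$ and $Q'(q)>0$.

Consider first the fluid picture. If all sources start using an empty route at time $o$, a packet sent at $o+t$ has delay $(r-1)t$ and is acknowledged at $o+rt$. Multiply the number of acks of a source by $M$, and the sum of its acknowledged delays by $2Mr/(r-1)$. By time $o+u$ these *totals* have increased by $u$ and $u^2$. Their ratio is a fixed multiple of the estimate.

Let $X=(n,S,n',S')$ list the totals on the current route at time $o$, followed by the final totals on the other route. The source leaves at time $o+T$, where $T=T(X)>0$ solves
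$$\frac{S+T^2}{n+T}=\frac{S'}{n'} .$$
If the population starts on the other route at time $o+T^\circ$, the next state of the source is
$$F(X,T^\circ)=\big(n'-r(T-T^\circ),\ S',\ n+rT,\ S+r^2T^2\big).$$
The term $r(T-T^\circ)$ accounts for the packets that a late source does not send on its new route.

Put $F_0(X)=F(X,T(X))$. This map commutes with the dilations $a\cdot X=(an,a^2S,an',a^2S')$. Define
$$X^*=\Big(\frac r{q^2-1},\ \frac{r^2}{q^4-1},\ \frac{rq}{q^2-1},\ \frac{r^2q^2}{q^4-1}\Big).$$
Let $A_0$ and $A_1$ be the derivatives at $X^*$ of $q^{-1}\cdot F_0(X)$ and $q^{-1}\cdot F(X,1)$. The first governs a common perturbation of all sources. The second governs differences between sources.

**Lemma 9** (i) $T(X^*)=1$ and $F_0(X^*)=q\cdot X^*$. On this orbit, the route in use has the strictly smaller estimate between switches, and the other route drains before the next switch.

(ii) $A_1$ has spectral radius less than one. $A_0$ has the simple eigenvalue one, in the direction of dilation, and its other eigenvalues have modulus less than one.

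**Proof** Let $n,S,n',S'$ denote the coordinates of $X^*$, and put
$$g=\frac{S'}{n'}=\frac{rq}{q^2+1}<1,\qquad h=\frac{n+1}{n'} .$$
Then $1<h<q$, because
$$rq(h-1)=(q-1)(q+1-r),\qquad rq(q-h)=(r-1)(q^2-1).$$

(i) Let $G(y)$ be the expression $S+1-(S'/n')(n+1)$ with $q$ replaced by $y$. Then
$$G(y)=\frac{Q(y)}{(y+1)(y^2+1)} .$$
So $G(q)=0$, which says that $T(X^*)=1$. The identity for $F_0$ follows by substitution.

The old route drains in time $r-1<q$. At time $u\in(0,r-1]$ after the switch, the ratios on the old and new routes exceed $g$ by
$$\frac{u(u+2-g)}{n+1+u}\quad\text{and}\quad\frac{u(u-g)}{n'+u}$$
respectively. The first is positive. It is also the larger, since $u+2-g>3(u-g)$ and $n+1+u<3(n'+u)$. After the drain the old ratio is constant at $qg$. The new ratio is convex in $u$, starts at $g$, and reaches $qg$ at $u=q$.

(ii) Linearizing the equation for $T$ gives
$$(2-g)\,dT=-dS+g\,dn+h\,dS'-gh\,dn' .$$
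Thus $A_\iota$, for $\iota=0,1$, is a rank one perturbation of the matrix obtained by freezing $T$. By the determinant formula for such perturbations, its eigenvalues are $z/q$, where $z$ ranges over the roots of the quartic $(z^2-1)(q^2z^2-1)\Psi_\iota(z)$, with
$$\Psi_\iota(z)=2-g+2r^2\frac{1-hqz}{q^2z^2-1}-gr\frac{1-hz}{z^2-1}+\iota\,gr\frac{z-h}{z^2-1}.$$
Using $S+1=g(n+1)=hS'$, we find
$$\Psi_0(q)=0,\qquad \Psi_0'(q)=G'(q)>0,\qquad \Psi_0(-q)=2hS'>0,$$
$$\Psi_1(q)=S'(1-h/q)>0,\qquad \Psi_1(-q)=S'(2h-1-h/q)>0 .$$

Both functions have negative residues at $\pm1/q$ and a positive residue at $-1$. So each has a zero in $(-q,-1)$ and a zero in $(-1/q,1/q)$.

The function $\Psi_0$ has a positive residue at $1$ and is negative just to the left of $q$. It therefore has a third zero in $(1,q)$, and the fourth is $q$.

The function $\Psi_1$ has no pole at $1$. It has a zero in $(1/q,q)$, and the fourth root of its quartic is $1$. □

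**Theorem 2** Assume (A2). For every $M\ge1$, the following hold with positive probability.

(i) For some random $a>0$, the switching times of every source form, after finitely many, a sequence $(a+o(1))q^k$. For each large $k$, all sources switch in the same direction.

(ii) The total workload $W(t)$ satisfies $\liminf W(t)/t>0$.

(iii) The fraction of packets sent on route 1 by time $t$ has lower limit $1/(1+q)$ and upper limit $q/(1+q)$.

**Proof** *Reaching the orbit.* Fix a large $\Lambda$. Consider histories in which packets are sent one at a time into an empty system, so that delays equal service times. The totals $\Lambda\cdot X^*$ prescribe a number of packets and an estimate for each route, with the smaller estimate on route 1.

Let each source first send one packet on route 1, with service time near the prescribed estimate. It then moves to route 2. Give its packets there short service times, except for the last prescribed one, which raises the mean to near the prescribed estimate. It then returns to route 1 and sends its remaining packets, with service times near the prescribed estimate.

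Hence, with positive probability, the system is empty at some time and every source has totals $\Lambda\cdot(X^*+O(1/\Lambda))$. Call this time zero.

For large $\Lambda$, with conditional probability at least $1/2$, the following hold for all $t$ and $j$:

- The number of packets each source sends in $[0,t]$ is within $(\Lambda+t)^{2/3}$ of $rt/M$.
- The first $j$ service times on each route sum to within $(\Lambda+j)^{2/3}$ of $j$.

We work on this event and prove by induction that the sources stay together.

*The induction variables.* Let $\tau_{s,k}$ be the time at which source $s$ ends episode $k$, with $\tau_{s,-1}=0$. Feed the route of episode $k$ with fluid at rate $r/M$ from each source $s$, starting at $\tau_{s,k-1}$. Once all sources have started, its fluid workload is $(r-1)(t-o_k)$. By monotonicity, $o_k$ lies between the smallest and the largest $\tau_{s,k-1}$.

Let $X_{s,k}$ list the totals of source $s$ from all packets of earlier episodes, current route first. Reduce its first coordinate by $r(\tau_{s,k-1}-o_k)$. Put
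$$\Lambda_k=T(X_{1,k}),\qquad \nu_k=\Lambda_k^{-1/3},$$
and dilate states by $\Lambda_k^{-1}$. In these units define:

- $\xi_k$, the displacement of source 1 from $X^*$, in local coordinates on the hypersurface $\{T=1\}$;
- $\Delta_k$, the collection of differences between the states of the other sources and that of source 1;
- $\sigma_k$, the spread of the times $\tau_{s,k-1}$.

Suppose these have been small so far. Then the $\Lambda_k$ have grown geometrically and the elapsed time is $O(\Lambda_k)$.

*One episode.* The workload is a Lipschitz function of the input in the supremum norm. So delays are within $O(\nu_k)$ of their fluid values. The opening transition lasts $\sigma_k$, and delays within it are $O(\sigma_k+\nu_k)$. Once its packets have been acknowledged, the totals of a source at time $u$ after $o_k$ are therefore
$$n+u+O(\nu_k),\qquad S+u^2+O(\sigma_k^2+\nu_k).$$
This remains true until packets sent after the first departure from the route are acknowledged, which happens near $u=r$.

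Near a switch, every ack on the old route raises the estimate, because the marginal ratio is close to $2>g$. Every ack on the new route lowers the estimate, because delays there are small. Hence no source switches back within a fixed small window. Outside such windows, the strict inequalities of Lemma 9(i) prevent switching. So every source switches exactly once per episode.

Since $2-g>0$, the crossing is transversal, and
$$\tau_{s,k}-o_k=T(X_{s,k})+O(\sigma_k^2+\nu_k).$$
The closing transition changes delays by $O(\sigma_{k+1})$ over a time $O(\sigma_{k+1})$. Still in the units of episode $k$, we obtain
$$X_{s,k+1}=F(X_{s,k},\,o_{k+1}-o_k)+O(\sigma_k^2+\sigma_{k+1}^2+\nu_k). \tag{8}$$

*Contraction.* The second argument of $F$ in (8) is common to all sources. It lies between the smallest and the largest $\tau_{s,k}-o_k$. Put
$$e_k=|\xi_k|^2+|\Delta_k|^2+\sigma_k^2+\nu_k .$$
Expanding (8) gives
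$$\Delta_{k+1}=A_1\Delta_k+O(e_k),$$
$$\xi_{k+1}=\bar A_0\xi_k+O(|\Delta_k|+e_k),\qquad \sigma_{k+1}=O(|\Delta_k|+e_k).$$
Here $A_1$ acts on each difference, and $\bar A_0$ is $A_0$ modulo the direction of dilation.

By Lemma 9(ii) we can choose norms in which $A_1$ and $\bar A_0$ are strict contractions. For small $c>0$, the quantity $V_k=|\Delta_k|+c|\xi_k|+c\sigma_k$ then satisfies
$$V_{k+1}\le\beta V_k+C\nu_k,\qquad \Lambda_{k+1}/\Lambda_k=q+O(V_k+\nu_k),$$
with $\beta<1$, as long as $V_k$ is small. Since $V_0=O(1/\Lambda)$, the induction closes for large $\Lambda$, and $V_k$ decays geometrically. So $\Lambda_k/q^k$ has a positive limit, which proves (i).

At the start of episode $k$, the old route holds workload $(r-1+o(1))\Lambda_{k-1}$. It drains at rate one while the new route fills at rate $r-1$. The total thus stays above $((r-1)^2+o(1))\Lambda_{k-1}$, which proves (ii). At the switches the packet counts on the two routes are asymptotically in the ratio $n'/n=q$, which proves (iii). □

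## 5 The numerical example and concluding remarks

The example of [4] has $\lambda=17$ and two queues of rate $10$. Both theorems apply, and $q\approx1.733$.

With many sources, with high probability, each flow stays near $8.5$ forever and the mean delay converges to a value near $2/3$. Yet for every number of sources, with positive probability, the sources eventually move as one. Each stay on a route is then about $1.733$ times as long as the previous one, and the cumulative share of a route swings between $0.366$ and $0.634$. This is the periodicity in logarithmic time reported in [4]. It also shows that convergence of time averages, asserted there under a bounded delay assumption, does not extend to these queues.

Three questions remain open here. We do not treat widely different service rates, where greedy lock-in should keep the limit away from the Wardrop flow. We do not determine how fast the probability of oscillation decreases with $M$, and the $M_0$ given by our proof is far too large for practical use. Finally, we do not know whether settling and oscillation are the only possible outcomes, or whether service times other than exponential [10] give the same picture.
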